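# The Asymptotically Exact Label Cost of Least Squares Aggregation under Arbitrary Domain Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyper-parameter choice in domain adaptation can be replaced by a linear aggregation of the trained models. Dinu et al. (2023) showed that, given covariate shift and the exact, bounded density ratio, this asymptotically reaches twice the error of the optimal aggregation. We ask how many target labels can replace these assumptions.

For any $l$ vector-valued models and any labeling of a target sample, we show that $k\ge l$ actively chosen labels give an aggregation whose expected squared error on the sample is at most $\frac{k+1}{k+1-l}$ times the optimal one. Thus $2l-1$ labels give the factor two. In the worst case over models, the bound is asymptotically exact as $l\to\infty$ with $k/l\to\rho>1$, and its excess over one is optimal up to a factor $9$ for all $k\geq l$. The lower bounds cover sequential and nonlinear methods. They persist under covariate shift, for any finite source sample, if the density ratio is unknown and only bounded by a sufficiently large constant. For vector-valued models we also determine the worst-case order of the label cost in terms of a quantity computed from their predictions. This cost can be far below $l$.

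## 1 Introduction

Domain adaptation aims at a model that is accurate on a target distribution, although the available labels come from a different source distribution. Its algorithms are sensitive to hyper-parameters, and source labels alone do not reveal which choice works on the target. A typical experiment therefore ends with models $f_1,\dots,f_l$ and no reliable way to compare them.

Dinu et al. (2023) proposed to approximate the best linear combination of these models. Their method, IWA, computes a Gram matrix from unlabeled target data and a right-hand side from importance weighted source labels. Its excess risk is asymptotically at most twice that of the optimal aggregation. The proof needs covariate shift, a bounded density ratio, and the exact values of that ratio. The first assumption cannot be checked without target labels. The last cannot simply be dropped (Ben-David and Urner, 2012).

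In this work, we find the price of removing all three. We keep the Gram matrix and the normal equations of IWA, but allow the learner to request a few target labels, so the setting is no longer fully unsupervised. The price of the factor two turns out to be *two labels per model*. For the sequences of 14 models used by Dinu et al., 27 requests suffice. With one-hot labels, each request is a single yes/no question.

Our contributions are as follows. Unless stated otherwise, "factor" means the expected squared error on the target sample relative to that of the optimal aggregation.

- For all models, all labelings and all $k\ge l$, we reach the factor $1+\frac{l}{k-l+1}$ with one batch of $k$ labels. We give an unbiased version and, for $k>l$, a version with a polynomial operation count (Theorem 1). For bounded models, the bound carries over to the population risk as the unlabeled sample grows (Corollary 1).
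- We prove matching worst-case lower bounds. For fixed $\varepsilon>0$ and $l\to\infty$, the factor $1+\varepsilon$ costs $(1+o(1))\,l\,(1+1/\varepsilon)$ labels (Theorem 4).
- For each fixed set of models, sequential requests and nonlinear estimators do not improve the optimal factor (Theorem 3).
- Source labels do not lower the worst-case factor under covariate shift with an unknown density ratio, once the bound on that ratio is large enough (Theorem 5).
- For vector-valued models and $\varepsilon\le1$, the worst-case cost has order $\Lambda\,(1/\varepsilon+\log(2l/\Lambda))$ when $2\le\Lambda\le l$. Here $\Lambda$ is computed from the unlabeled predictions (Theorem 2).

## 2 Related Work

Guarantees for parameter choice in domain adaptation mostly rest on importance weights, both for selection (Sugiyama et al., 2007; You et al., 2019) and for aggregation (Dinu et al., 2023). Without assumptions on the shift, aggregation becomes a problem of agnostic active least squares.

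For that problem, volume sampling with $k=l$ labels is unbiased and has factor $l+1$ (Ermakov and Zolotukhin, 1960; Dereziński and Warmuth, 2018). Leverage-based methods use order $l\log l$ labels for a constant factor (Cohen and Migliorati, 2017), and order $l\log l+l/\varepsilon$ labels for an unbiased $(1+\varepsilon)$-approximation (Dereziński et al., 2018). Chen and Price (2019) obtained $O(l/\varepsilon)$ labels with constant probability. In expectation, Dolbeault and Cohen (2022) obtained a constant factor from $O(l)$ labels, and Chkifa and Dolbeault (2024) a factor of order $(k/(k-l+1))^2$ for every $k\ge l$.

These are the best general bounds known to us. They determine neither the factor at a fixed ratio $k/l$ nor its order when $k-l=o(l)$. At $k=l+\sqrt l$, for example, they give order $l$, whereas we show that the right order is $\sqrt l$. Recent work on data selection treats different models, in which the fit is unweighted (Borodow, 2026) or the selector sees the labels (Zhang, 2026).

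Our main tool comes from column subset selection. Guruswami and Sinop (2012) proved the factor $\frac{k+1}{k+1-l}$ for approximating a *known* matrix by $k$ of its columns. Related ratios appear in experimental design with independent noise (Avron and Boutsidis, 2013; Nikolov et al., 2019). Lemma 2 below is a version of the Guruswami–Sinop calculation, derandomized as in Deshpande and Rademacher (2010). We use it as the best response in a game against the *unknown* labels, and solve that game by the method of Blackwell (1956).

The lower bounds use three known ideas: Gaussian priors (Traub et al., 1988), the fast concentration of spectral statistics (Guionnet and Zeitouni, 2000), and the hidden subpopulations of Ben-David and Urner (2012).

## 3 Aggregation from Requested Target Labels

This section describes the problem and the method. All proofs are in the appendices.

**Notation and Setup.** We are given models $f_1,\dots,f_l:\mathcal X\to\mathbb R^d$ and target inputs $x_1',\dots,x_m'$ with hidden labels $y_1',\dots,y_m'\in\mathbb R^d$. The error on the target sample is
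$$\widehat{\mathcal R}(f)=\frac1m\sum_{a=1}^m\|f(x_a')-y_a'\|^2 .$$
We stack the $m$ values of a function into a vector of length $N=md$ and scale it by $m^{-1/2}$. The stacked labels are called $y$, so that $\widehat{\mathcal R}(f)=\|f-y\|^2$.

Let $V\subset\mathbb R^N$ be the span of the models and $\Pi$ the orthogonal projection onto $V$. Let the columns of $U$ and $W$ be orthonormal bases of $V$ and $V^\perp$. The optimal aggregation on the sample is $\bar f=\Pi y$, and $\widehat{\mathcal R}(\bar f)=\|W^\top y\|^2$. For a budget $k\ge l$ we write
$$\gamma=\frac{l}{k-l+1},\qquad \nu=N-l .$$

**Problem.** A *strategy* sees the predictions of the models and requests at most $k$ labels, possibly at random and one after another. It then returns predictions $\tilde f$. It has *factor* $\alpha$ if
$$\mathbb E\,\widehat{\mathcal R}(\tilde f)\le\alpha\,\widehat{\mathcal R}(\bar f)\qquad\text{for every }y\in\mathbb R^N .$$
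The labels are fixed before the strategy makes its random choices. A strategy is *one-batch linear* if its requests do not depend on the answers and, given its random choices, its output is linear in the answers. It is *unbiased* if $\mathbb E\tilde f=\bar f$ for every $y$.

**Main Assumptions.** We assume nothing about the shift or the labels. The models may have been trained on the target inputs. Without loss of generality $\dim V=l$, since a smaller dimension only improves the upper bounds. We also take $k<N$, since otherwise all labels can be requested.

**Approach.** Suppose for a moment that the residual $W^\top y$ were random with a known covariance $C\succ0$. Put $Q=WC^{-1}W^\top$, and let $T\subset\{1,\dots,N\}$ be the set of coordinates that are not requested. Let $\Gamma_T$ be the inverse of the principal submatrix $Q_T$, padded with zeros to size $N\times N$. The best linear imputation that is exact on $V$, known as universal kriging, is
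$$\hat y=y-\Gamma_TQy. \tag{1}$$
It uses only the entries of $y$ outside $T$. Its error, after applying $P\in\{\Pi,I\}$, is described by the matrix
$$M_P(C,T)=C^{-1}W^\top\Gamma_TP\,\Gamma_TWC^{-1}. \tag{2}$$

For each $C$ there is a good set $T$. Since the labels are arbitrary, we play against a sequence of covariances, each emphasizing the residual directions that have been served badly so far. A random member of the resulting sequence is good for every labeling.

**Relation to Model Selection.** Since $\widehat{\mathcal R}(\bar f)\le\min_i\widehat{\mathcal R}(f_i)$, our guarantees also hold against the best single model. This weaker benchmark does not change the order of the worst-case cost of a constant factor. Indeed, let the models be the $l$ unit vectors and let $y$ be one of them. Any finite factor then requires finding $y$ with certainty, which takes $l-1$ labels.

> **Algorithm 1: Aggregation from requested labels** (for $l<k<N$).
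>
> **Input:** Models $f_1,\dots,f_l$, target inputs, budget $k$.
>
> **Step 1 (no labels).** Put $J=64\nu^6$ and $X=0\in\mathbb R^{\nu\times\nu}$. For $t=1,\dots,J$:
>
> - Let $X_+$ be the positive part of $X$. Put $C_t=X_+/\operatorname{tr}X_++I/(2\nu^2)$, reading the first term as $I/\nu$ if $X_+=0$.
> - Compute the set $T_t$ that Lemma 2 provides for $C_t$.
> - Add $M_\Pi(C_t,T_t)-\gamma\,(1-\frac{k-l}{\nu})(1+\frac1{2\nu})\,I$ to $X$.
>
> **Step 2.** Draw $t$ uniformly from $\{1,\dots,J\}$. Request the $k$ entries of $y$ outside $T_t$, and form $\hat y$ by (1) with $C_t$ and $T_t$.
>
> **Return:** $\tilde f=\sum_i\tilde c_if_i$, where $\tilde c=\widetilde G^{-1}\tilde g$, $\widetilde G=(\langle f_i,f_j\rangle)_{i,j}$ and $\tilde g=(\langle f_i,\hat y\rangle)_i$.

## 4 Target Error Bounds

Our main result is the following.

**Theorem 1.** *Let $k\ge l$, and let the models and target inputs be arbitrary.*

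*(a) There is an unbiased one-batch linear strategy that reads at most $k$ scalar entries of the labels and returns an aggregation $\tilde f$ with*
$$\mathbb E\,\widehat{\mathcal R}(\tilde f)\le\frac{k+1}{k+1-l}\;\widehat{\mathcal R}(\bar f)\qquad\text{for every labeling.}\tag{3}$$

*(b) For $k>l$, Algorithm 1 satisfies (3). It uses a number of real arithmetic operations and symmetric eigendecompositions that is polynomial in $md$.*

The constant in (3) equals $1+\gamma$, and there is no remainder term. It is $2$ for $k=2l-1$ and at most $1+\varepsilon$ for $k=\lceil l/\varepsilon\rceil+l-1$.

Next we pass to the population risk $\mathcal R_q(f)=\mathbb E_q\|f(x)-y\|^2$ of a target distribution $q$. Let $f^*$ be the aggregation that minimizes it.

**Corollary 1.** *Let the target examples be drawn independently from $q$, with square integrable labels. Let the models be fixed, bounded and linearly independent in $L^2(q_{\mathcal X})$. Put $L=\sup_x\sum_i\|u_i(x)\|^2$ for an orthonormal basis $u_1,\dots,u_l$ of their span. Let $0<\eta<1$ and $m\ge lL/\eta^3$. Then there is an event $\mathcal E$, determined by the target inputs and of probability at least $1-\eta$, such that both strategies of Theorem 1 satisfy*
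$$\mathbb E\big[\mathcal R_q(\tilde f)\mid\mathcal E\big]\le\Big(1+\frac{(\sqrt\gamma+\sqrt{L/m})^2}{(1-\eta)^3}\Big)\mathcal R_q(f^*).$$
*If $q_{\mathcal X}$ is known and labels can be requested at any input, then every factor above $1+\gamma$ is attainable without conditioning, for all square integrable models.*

For deterministic labels, $\mathcal R_q$ is the excess risk bounded by Dinu et al. (2023). With $k=2l-1$ and $m\to\infty$ we then recover their factor two, in expectation and under arbitrary shift. For noisy labels, our factor multiplies the full risk, including the noise.

Hyper-parameter sweeps often produce nearly collinear models. The next result replaces $l$ by their effective number. It can start from any unsupervised solution, such as that of IWA. Order bounds of this kind appear in Rajaraman et al. (2022).

**Corollary 2.** *Let $c^0\in\mathbb R^l$ be computed without target labels. Let $\lambda>0$ and $r=\lceil\operatorname{tr}\widetilde G(\widetilde G+\lambda I)^{-1}\rceil\le k$. Then $k$ labels give an aggregation with*
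$$\mathbb E\,\widehat{\mathcal R}(\tilde f)\le\frac{k+1}{k+1-r}\,\min_{c\in\mathbb R^l}\Big[\widehat{\mathcal R}\Big(\sum_ic_if_i\Big)+\lambda\|c-c^0\|^2\Big].$$

Theorem 1 reads one coordinate per request. Complete vector labels can be much more informative. Let $U_a\in\mathbb R^{d\times l}$ be the block of $U$ that belongs to $x_a'$, and put
$$\Lambda=\sum_{a=1}^m\|U_a\|_{\mathrm{op}}^2\in[1,l].$$
This is the total mass of the generalized Christoffel function of Adcock et al. (2023), whose sampling bound has order $\Lambda\log l$. For scalar models, $\Lambda=l$.

**Theorem 2.** *Let $0<\varepsilon\le1$.*

*(a) There is an unbiased one-batch linear strategy with factor $1+\varepsilon$ that requests at most $3\Lambda\ln(2l/\Lambda)+38\Lambda/\varepsilon$ complete labels.*

*(b) Let $1\le h\le l$ be an integer and $k<h\max\{1/\varepsilon,\lfloor\log_2(1+l/h)\rfloor\}$. Then there is an instance with at most $l$ models and $\Lambda\le2h$ on which no strategy with $k$ complete labels has factor $1+\varepsilon$.*

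We briefly outline the proof of Theorem 1. For fixed $C$, draw $T$ with probability proportional to $\det Q_T$. The mean excess error is then bounded by a ratio of elementary symmetric polynomials of $C$, and Newton's inequalities bound this ratio by $\gamma\operatorname{tr}C$. A minimax argument turns these bounds, one for each $C$, into a single matrix inequality that covers every residual.

## 5 Lower Bounds

Strategies now receive complete labels. The *optimal factor* of an instance is the infimum of the factors of all strategies. We first compute it.

**Theorem 3.** *Fix the models and target inputs, with $l<N$ and $k<m$. For $P\in\{\Pi,I\}$ let*
$$b_P=\sup_{C\succ0}\ \min_T\ \frac{\operatorname{tr}(P\,\Gamma_T)}{\operatorname{tr}C}.$$
*Here $T$ ranges over the coordinate sets of $m-k$ sample points for which $Q_T$ is invertible, and an empty minimum is $\infty$. The optimal factor is $1+b_\Pi$ among strategies that return aggregations, and $b_I$ among strategies that return arbitrary predictions. In both cases it is unchanged by a restriction to one-batch linear strategies.*

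Let $\alpha(l,k)$ be the supremum of the optimal factor over all $m$, $d$ and all sets of $l$ models. We allow arbitrary predictions here, so lower bounds on $\alpha(l,k)$ also hold for aggregations.

**Theorem 4.** *(a) For all $k\ge l\ge1$,*
$$\max\Big\{\frac lk,\ \frac\gamma9\Big\}\le\alpha(l,k)-1\le\gamma ,$$
*with equality on the right if $k=l$ or $l=1$.*

*(b) If $l\to\infty$ and $k/l\to\rho\in(1,\infty)$, then $\alpha(l,k)\to\rho/(\rho-1)$.*

In particular, for every $\delta>0$ and all large $l$, no method guarantees the factor two with $(2-\delta)l$ labels.

One might hope that source labels reduce this cost when covariate shift does hold. In the worst case, they do not.

**Theorem 5.** *Let $k\ge l$ and $1\le\alpha<\alpha(l,k)$. There are $B<\infty$ and $\Delta>0$ such that the following holds for all $n$ and $m$. Consider any algorithm that receives $l$ models, $n$ labeled source examples and $m$ target inputs, and requests the labels of at most $k$ of these inputs. Then there is a covariate shift problem with density ratio at most $B$, and with deterministic labels and models in $[-1,1]$, on which*
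$$\mathbb E\,\mathcal R_q(\tilde f)\ge\alpha\,\mathcal R_q(f^*)+\Delta .$$

This is consistent with Dinu et al. (2023), whose bound supplies the algorithm with the exact ratio. Theorems 1, 4 and 5 show what that knowledge is worth for the factor two: $(2-o(1))\,l$ target labels in the worst case.

## 6 Conclusion and Future Work

Twice the error of the optimal least squares aggregation can be guaranteed in expectation under any shift, at a cost of $2l-1$ actively chosen target labels. In the worst case, this number is asymptotically exact.

Several questions remain. We do not determine $\alpha(l,k)$ exactly for finite $1<l<k$. The operation count of Algorithm 1 is a polynomial of high degree, and we prove this count and unbiasedness for two different versions of the method. A fast sampler with both properties would be useful. Finally, the constant $B$ in Theorem 5 depends on $l$, $k$ and $\alpha$, and the label cost for small $B$ is open.

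## References

- B. Adcock, J. M. Cardenas, N. Dexter. CS4ML: A general framework for active learning with arbitrary data based on Christoffel functions. *NeurIPS*, 2023.
- R. Ahlswede, A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory*, 2002.
- H. Avron, C. Boutsidis. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.*, 2013.
- S. Ben-David, R. Urner. On the hardness of domain adaptation and the utility of unlabeled target samples. *ALT*, 2012.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
- E. Borodow. The value of labels in data selection for least squares. arXiv:2611.28169, 2026.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- X. Chen, E. Price. Active regression via linear-sample sparsification. *COLT*, 2019.
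- A. Chkifa, M. Dolbeault. Randomized least-squares with minimal oversampling and interpolation in general spaces. *SIAM J. Numer. Anal.*, 2024.
- A. Cohen, G. Migliorati. Optimal weighted least-squares methods. *SMAI J. Comput. Math.*, 2017.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
- M. Dereziński, M. Warmuth. Reverse iterative volume sampling for linear regression. *JMLR*, 2018.
- M. Dereziński, M. Warmuth, D. Hsu. Leveraged volume sampling for linear regression. *NeurIPS*, 2018.
- A. Deshpande, L. Rademacher. Efficient volume sampling for row/column subset selection. *FOCS*, 2010.
- M.-C. Dinu et al. Addressing parameter choice issues in unsupervised domain adaptation by aggregation. *ICLR*, 2023.
- M. Dolbeault, A. Cohen. Optimal pointwise sampling for $L^2$ approximation. *J. Complexity*, 2022.
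- S. Ermakov, V. Zolotukhin. Polynomial approximations and the Monte-Carlo method. *Theory Probab. Appl.*, 1960.
- A. Guionnet, O. Zeitouni. Concentration of the spectral measure for large matrices. *Electron. Commun. Probab.*, 2000.
- V. Guruswami, A. K. Sinop. Optimal column-based low-rank matrix reconstruction. *SODA*, 2012.
- A. Nikolov, M. Singh, U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. *SODA*, 2019.
- N. Rajaraman, Devvrit, P. Awasthi. Semi-supervised active linear regression. *NeurIPS*, 2022.
- M. Sugiyama, M. Krauledat, K.-R. Müller. Covariate shift adaptation by importance weighted cross validation. *JMLR*, 2007.
- J. Traub, G. Wasilkowski, H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.
- K. You, X. Wang, M. Long, M. Jordan. Towards accurate model selection in deep unsupervised domain adaptation. *ICML*, 2019.
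- G. Zhang. Exact risk ratios for weighted data selection in linear regression. arXiv:2608.28007, 2026.

## A Notation and Proof of Main Result

**Summary of Notation.**

- Matrices indexed by $T\times T$ are padded with zeros when needed. The adjugate is written $\operatorname{adj}$.
- For symmetric matrices, $\langle A,A'\rangle=\operatorname{tr}(AA')$, with norm $\|\cdot\|_F$.
- $e_s(A)$ is the $s$-th elementary symmetric polynomial of the eigenvalues of $A$. It equals $\sum_{|T|=s}\det A_T$.
- A set $T$ is *admissible* if $Q_T$ is invertible. Since $Q\succeq0$ has kernel $V$, this means that no nonzero vector of $V$ is supported on $T$. Admissibility does not depend on $C$.
- $\zeta=W^\top y$, so that $\widehat{\mathcal R}(\bar f)=\|\zeta\|^2$.

**Lemma 1.** *Let $T$ be admissible and $P\in\{\Pi,I\}$. The vector $\hat y$ in (1) depends only on the entries of $y$ outside $T$. Moreover,*
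$$\|P(y-\hat y)\|^2=\zeta^\top M_P(C,T)\,\zeta,\qquad\langle C,M_P(C,T)\rangle=\operatorname{tr}(P\,\Gamma_T).$$

*Proof.* If $v$ is supported on $T$, then $\Gamma_TQv=v$. This gives the first claim and also $\Gamma_TQ\Gamma_T=\Gamma_T$. The first identity follows from $y-\hat y=\Gamma_TWC^{-1}\zeta$. The second follows from $\langle C,M_P(C,T)\rangle=\operatorname{tr}(P\,\Gamma_TQ\Gamma_T)$. ∎

**Lemma 2.** *Let $l\le k<N$, $s=N-k$, $C\succ0$ and $b=\gamma\,(1-\frac{k-l}\nu)$. Draw a set $T$ of size $s$ with probability $\det Q_T/e_s(Q)$. Then*
$$\mathbb E[\Pi\,\Gamma_TQ]=0,\qquad\mathbb E\operatorname{tr}(\Pi\,\Gamma_T)\le b\operatorname{tr}C .$$
*An admissible set of size $s$ with $\operatorname{tr}(\Pi\,\Gamma_T)\le b\operatorname{tr}C$ can be found deterministically with polynomially many arithmetic operations.*

*Proof.* The matrix $Q$ has rank $\nu\ge s$, so $e_s(Q)>0$. The matrix
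$$D=\sum_{|T|=s}\operatorname{adj}(Q_T)$$
is the gradient of $e_s$ at $Q$. Since $e_s$ is invariant under orthogonal conjugation, we may compute $D$ in an eigenbasis of $Q$. There it is diagonal, and its $i$-th entry is $e_{s-1}$ of all eigenvalues except the $i$-th. As $V$ is the kernel of $Q$, we obtain
$$\Pi D=e_{s-1}(Q)\,\Pi. \tag{4}$$

Let $D_0$ be the part of the sum that comes from inadmissible sets. Then $D_0\succeq0$ and
$$\mathbb E\,\Gamma_T=(D-D_0)/e_s(Q).$$
If $Q_T$ is singular, then $Q_T\operatorname{adj}(Q_T)=0$. Each column $v$ of the padded adjugate therefore has $v^\top Qv=0$, and hence $Qv=0$. So $D_0Q=0$. Together with (4) and $\Pi Q=0$, this proves $\mathbb E[\Pi\,\Gamma_TQ]=0$.

Put $j=k-l=\nu-s$. We have $e_i(Q)=e_i(C^{-1})=e_{\nu-i}(C)/\det C$. Newton's inequalities say that $e_i(C)/\binom\nu i$ is log-concave in $i$. Therefore
$$\mathbb E\operatorname{tr}(\Pi\,\Gamma_T)\le\frac{\operatorname{tr}(\Pi D)}{e_s(Q)}=l\,\frac{e_{j+1}(C)}{e_j(C)}\le l\,\frac{\nu-j}{j+1}\cdot\frac{\operatorname{tr}C}\nu=b\operatorname{tr}C. \tag{5}$$

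For the deterministic search, define for $|T_0|\le s$
$$Z(T_0)=\sum_{T\supseteq T_0,\,|T|=s}\det Q_T,\qquad Y(T_0)=\sum_{T\supseteq T_0,\,|T|=s}\operatorname{tr}(\Pi\operatorname{adj}Q_T).$$
Both are nonnegative. Call $T_0$ *good* if $Z(T_0)>0$ and $Y(T_0)\le b\operatorname{tr}(C)\,Z(T_0)$. The empty set is good by (5). Also,
$$\sum_{i\notin T_0}Z(T_0\cup\{i\})=(s-|T_0|)\,Z(T_0),$$
and likewise for $Y$. So every good set with fewer than $s$ elements has a good one-element extension. A good set of size $s$ has the required property.

Finally, let $I'$ be the coordinate projection onto the complement of $T_0$. Then $Z(T_0)$ and $Y(T_0)$ are the coefficients of $z^k$ and $wz^k$ in $\det(Q+w\Pi+zI')$. They can be computed by polynomial interpolation. ∎

The next lemma is a form of Blackwell's approachability argument.

**Lemma 3.** *Suppose an oracle returns, for each $\nu\times\nu$ matrix $C\succ0$, a matrix $M\succeq0$ with $\langle C,M\rangle\le b\operatorname{tr}C$. Let $0<\eta\le1$ and $J\ge4\nu^2/\eta^4$. Then $J$ calls produce matrices with*
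$$\frac1J\sum_{t=1}^JM_t\preceq(1+\eta)^2\,b\,I .$$

*Proof.* Put $b'=(1+\eta)b$ and $X_0=0$. Let $\bar C_t$ be $(X_{t-1})_+$ normalized to trace one, or $I/\nu$ if that positive part vanishes. Call the oracle with $C_t=\bar C_t+\eta I/\nu$, and set $X_t=X_{t-1}+M_t-b'I$. The oracle inequality reads
$$\langle\bar C_t,M_t\rangle+\frac\eta\nu\operatorname{tr}M_t\le b'.$$
Both terms are nonnegative. Hence
$$\langle(X_{t-1})_+,M_t-b'I\rangle\le0,\qquad\|M_t-b'I\|_F\le\frac{\nu b'}\eta+\sqrt\nu\,b'\le\frac{2\nu b'}\eta .$$
The norm $\|X_+\|_F$ is the distance from $X$ to the negative semidefinite cone, and this cone contains $X_{t-1}-(X_{t-1})_+$. Thus
$$\|(X_t)_+\|_F^2\le\|(X_{t-1})_++M_t-b'I\|_F^2\le\|(X_{t-1})_+\|_F^2+(2\nu b'/\eta)^2 .$$
Summing over $t$ gives $X_J/J\preceq\frac{2\nu b'}{\eta\sqrt J}I\preceq\eta b'I$, which is the claim. ∎

**Proof of Theorem 1.** For an admissible $T$, the aggregation $\tilde f=\Pi\hat y$ satisfies
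$$\widehat{\mathcal R}(\tilde f)=\|\zeta\|^2+\zeta^\top M_\Pi(C,T)\,\zeta$$
by Pythagoras and Lemma 1. So it suffices to find a random pair $(C,T)$, not depending on $y$, with $|T|=N-k$ and $\mathbb E\,M_\Pi(C,T)\preceq\gamma I$.

Let $k>l$ and $\eta=1/(2\nu)$. The constant of Lemma 2 satisfies $b\le(1-2\eta)\gamma$, and $(1+\eta)^2(1-2\eta)\le1$. Apply Lemma 3 with $J=64\nu^6$ and the oracle $M_\Pi(C,T)$, where $T$ is the deterministic set of Lemma 2. The average of the returned matrices is at most $\gamma I$. This is exactly Algorithm 1, which proves (b).

For (a), use instead the oracle $\mathbb E\,M_\Pi(C,T)$, with $T$ random as in Lemma 2. The strategy draws $t$ uniformly and then draws $T$ from the distribution belonging to $C_t$. The same bound follows. Since $\bar f-\tilde f=\Pi\,\Gamma_TQy$, Lemma 2 shows that the strategy is unbiased.

It remains to treat $k=l$. Now $|T|=\nu$, so the rows of $W$ indexed by $T$ form a square matrix $W_T$. We have $\det Q_T=\det(W_T)^2/\det C$, and $\Gamma_TQy$ equals $(W_T^\top)^{-1}\zeta$ on $T$. Hence neither the distribution in Lemma 2 nor $M_\Pi(C,T)$ depends on $C$. The single matrix $\bar M=\mathbb E\,M_\Pi(C,T)$ thus satisfies $\langle C,\bar M\rangle\le\gamma\operatorname{tr}C$ for all $C\succ0$, which means $\bar M\preceq\gamma I$. Unbiasedness follows as before. ∎

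## B Proofs of the Lower Bounds

**Proof of Theorem 3.** By Pythagoras, it is enough to show that $b_P$ is the infimum of the constants $b$ for which some strategy returns a vector $\hat y$ with
$$\mathbb E\|P(\hat y-y)\|^2\le b\,\|W^\top y\|^2\qquad\text{for all }y. \tag{6}$$
If $b_P<\infty$, Lemmas 1 and 3 give a one-batch linear strategy with $b=(1+\eta)^2b_P$, for every $\eta\in(0,1]$.

Conversely, fix $C\succ0$ and $t>0$. Let $y$ be a centered Gaussian vector with covariance $t\Pi+WCW^\top$. Its precision matrix is $Q+\Pi/t$, and $\mathbb E\|W^\top y\|^2=\operatorname{tr}C$.

Fix the random choices of a strategy. We may assume that it requests exactly $k$ distinct labels. The event that it leaves exactly the coordinates $T$ unread is determined by the entries of $y$ outside $T$. Given these entries, the remaining ones are Gaussian with covariance $((Q+\Pi/t)_T)^{-1}$. So every strategy satisfies
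$$\mathbb E\|P(\hat y-y)\|^2\ge\min_T\operatorname{tr}\big(P\,((Q+\Pi/t)_T)^{-1}\big), \tag{7}$$
where $T$ ranges over the coordinate sets of $m-k$ sample points.

Let $t\to\infty$. For admissible $T$, the trace tends to $\operatorname{tr}(P\,\Gamma_T)$. Otherwise some unit vector $v\in V$ is supported on $T$. Since $vv^\top\preceq P$, the trace is then at least $1/(v^\top(Q+\Pi/t)v)=t$. Averaging (6) over $y$ and comparing with (7) gives $b\ge b_P$. ∎

**Proof of Theorem 4.** The upper bounds follow from Theorem 1. For the lower bounds we use Theorem 3 with $d=1$ and $C=I$, so that $Q=I-\Pi$.

Let $S$ be the complement of $T$, and let $U_S$ and $U_T$ be the corresponding rows of $U$. The matrices $U_TU_T^\top$ and $U_T^\top U_T=I-U_S^\top U_S$ have the same nonzero eigenvalues. For admissible $T$ this gives $\operatorname{tr}\Gamma_T=N-k-l+\operatorname{tr}(U_S^\top U_S)^{-1}$. Hence, for every $l$-dimensional $V\subset\mathbb R^N$ with $N>k$,
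$$\alpha(l,k)\ge\frac{\min_T\operatorname{tr}\Gamma_T}{N-l}=1+\frac{\min_{|S|=k}\operatorname{tr}(U_S^\top U_S)^{-1}-k}{N-l}, \tag{8}$$
where singular matrices contribute $\infty$.

*(a)* First let $V$ consist of the vectors that are constant on each of $l$ equal blocks. If $S$ has $k_i$ points in block $i$, then
$$\operatorname{tr}(U_S^\top U_S)^{-1}=\frac Nl\sum_{i=1}^l\frac1{k_i}\ge\frac{Nl}k .$$
Letting $N\to\infty$ in (8) gives $\alpha(l,k)\ge1+l/k$. For $l=1$ this equals $1+\gamma$.

Next put $j=k-l$ and $h=2j+1$. Write $l=l_1+\dots+l_h$ with integers $l_i\ge\lfloor l/h\rfloor$. Take $h$ blocks of sizes $l_i+1$, and let $V$ consist of the vectors that sum to zero on each block. Then $N-l=h$ and $|T|=j+1$. The matrix $Q$ is block diagonal, and all entries of its $i$-th block equal $1/(l_i+1)$. An admissible $T$ therefore meets each block at most once, and (8) gives
$$\alpha(l,k)\ge\frac{(j+1)(\lfloor l/h\rfloor+1)}h\ge\frac{(j+1)\,l}{h^2}\ge\frac\gamma4 .$$
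For $k=l$, the first fraction equals $l+1=1+\gamma$.

If $\gamma\le8$, then $l/k\ge\gamma/(1+\gamma)\ge\gamma/9$. If $\gamma>8$, then $\gamma/4-1\ge\gamma/8$. This proves (a).

*(b)* We show that, for Gaussian models, no choice of $k$ points is noticeably better than a random one. Fix an integer $A>\max\{\rho,4\}$ and a small $\theta>0$. Put $N=Al$ and $\tau=\theta l$. Let $V$ be the range of an $N\times l$ matrix $\Phi$ with independent standard normal entries. For $Z\in\mathbb R^{k\times l}$ define
$$\varphi(Z)=\operatorname{tr}(Z^\top Z+\tau I)^{-1}.$$
With $U=\Phi(\Phi^\top\Phi)^{-1/2}$ we have
$$\operatorname{tr}(U_S^\top U_S)^{-1}=\operatorname{tr}\big(\Phi^\top\Phi\,(\Phi_S^\top\Phi_S)^{-1}\big)\ge\sigma_{\min}(\Phi)^2\,\varphi(\Phi_S). \tag{9}$$

We first bound $H=\mathbb E\,\varphi(Z)$ for a standard Gaussian $Z$. Let $z$ be its first column and $Z'$ the remaining columns. The Schur complement formula gives
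$$\big[(Z^\top Z+\tau I)^{-1}\big]_{11}=\frac1{\tau+\tau\,z^\top(Z'Z'^\top+\tau I)^{-1}z}.$$
Given $Z'$, the denominator has mean $\tau+(k-l+1)+\tau\operatorname{tr}(Z'^\top Z'+\tau I)^{-1}$. By eigenvalue interlacing, the last trace is at most $\varphi(Z)$. Jensen's inequality and the symmetry of the columns yield
$$H\ge\frac l{k-l+1+\tau(1+H)}.$$
Whether or not $H\le\gamma$, it follows that
$$H\ge\frac1{1/\gamma+\theta(1+\gamma)}\ \longrightarrow\ H_\theta:=\frac1{\rho-1+\theta\rho/(\rho-1)}.$$

The gradient of $\varphi$ is $-2Z(Z^\top Z+\tau I)^{-2}$. Its $l$ singular values have the form $2\sigma/(\sigma^2+\tau)^2\le\tau^{-3/2}$. So $\varphi$ is Lipschitz in the Frobenius norm, with constant $\sqrt l\,\tau^{-3/2}=\theta^{-3/2}/l$.

A $\kappa$-Lipschitz function of a standard Gaussian vector falls $u$ below its mean with probability at most $e^{-u^2/(2\kappa^2)}$ (Boucheron et al., 2013, Theorem 5.6). A union bound over the sets $S$ gives
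$$\mathbb P\Big(\min_{|S|=k}\varphi(\Phi_S)\le H-\theta\Big)\le2^{Al}\,e^{-\theta^5l^2/2}\longrightarrow0 .$$
In addition, $\sigma_{\min}(\Phi)\ge\sqrt N-\sqrt l-u$ with probability at least $1-e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). We take $u=\sqrt l$.

For large $l$, some $\Phi$ satisfies both bounds. For $\theta<H_\theta$, (8) and (9) then give
$$\liminf\alpha(l,k)\ge1+\frac{(\sqrt A-2)^2(H_\theta-\theta)-\rho}{A-1}.$$
As $A\to\infty$ and $\theta\to0$, the right-hand side tends to $\rho/(\rho-1)$. ∎

**Proof of Theorem 5.** Choose an instance whose optimal factor exceeds $\alpha$. Regard its $N$ coordinates as $N$ scalar sample points, which can only weaken the strategies. By Theorem 3 and (7), there are $\alpha'>\alpha$ and a Gaussian vector $y$ such that every strategy has
$$\mathbb E\|\hat y-y\|^2\ge\alpha'\,\mathbb E\|W^\top y\|^2>0 .$$

*Finite label set.* Round each coordinate of $y$ to a finite set $\mathcal A\subset\mathbb R$, and call the result $y^\circ$. We can make $\mathbb E\|y-y^\circ\|^2$ arbitrarily small. Any strategy for $y^\circ$ is also a strategy for $y$, because it can round the answers it receives. By the triangle inequality in $L^2$, there are therefore $\mathcal A$ and $\Delta>0$ such that every strategy for $y^\circ$ has
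$$\frac1N\mathbb E\|\hat y-y^\circ\|^2\ge\frac\alpha N\,\mathbb E\|W^\top y^\circ\|^2+2\Delta. \tag{10}$$
After rescaling $y^\circ$ and $\Delta$, we may assume $\mathcal A\subset[-1,1]$. Put $B=|\mathcal A|$.

*The adaptation problem.* Let $\mathcal X=\{1,\dots,N\}\times\{1,\dots,hB\}$ for a large $h$. Color each row $\{i\}\times\{1,\dots,hB\}$ uniformly at random with colors from $\mathcal A$, using every color $h$ times. The colorings are independent of each other and of $y^\circ$. In both domains, the label of a point is its color.

The source marginal is uniform on $\mathcal X$. The target marginal is uniform on the points $(i,z)$ of color $y^\circ_i$. The density ratio thus takes only the values $0$ and $B$. The models are $f_j(i,z)=U_{ij}$, so that $\mathcal R_q(f^*)=\|W^\top y^\circ\|^2/N$.

*The samples reveal nothing.* Consider the source examples, the target inputs and one independent target test input. They can be generated in two stages. First draw, for each point, its row, its color and its rank within the color class. Then apply in each row a uniformly random bijection from pairs of color and rank to positions.

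As $h\to\infty$, the probability that two of the $n+m+1$ triples coincide tends to zero. Hence, uniformly in $y^\circ$, the data approach in total variation the following law: all inputs are independent and uniform on $\mathcal X$, and the source labels are independent and uniform on $\mathcal A$. This law does not involve $y^\circ$.

A request for a target input in row $i$ returns $y_i^\circ$. So running the algorithm on data simulated from the limiting law gives a strategy for $y^\circ$, if we define $\hat y_i$ as its average prediction on row $i$. By Jensen's inequality, the expected test loss in this simulation is at least the left-hand side of (10).

We may assume that predictions lie in $[-1,1]$, since clipping only reduces the loss. Replacing the true law by the limiting law then changes the expected loss by less than $\Delta$ for large $h$, uniformly over algorithms. The claimed inequality therefore holds on average over $y^\circ$ and the coloring, and hence for some realization. ∎

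## C Proofs of the Remaining Results

**Proof of Corollary 1.** We use coordinates in the basis $u_1,\dots,u_l$. Let $\widehat G$ be its empirical Gram matrix and $\ell(x)=\sum_i\|u_i(x)\|^2$. The Gram matrix at a single point has Frobenius norm at most $\ell(x)$. Hence
$$\mathbb E\|\widehat G-I\|_F^2\le\mathbb E\,\ell^2/m\le lL/m .$$
By Markov's inequality, the event $\mathcal E=\{\widehat G\succeq(1-\eta)I\}$ has probability at least $1-\eta$.

Let $c^*$, $\bar c$ and $\tilde c$ be the coefficients of $f^*$, $\bar f$ and $\tilde f$. Then $\bar c-c^*=\widehat G^{-1}\xi$, where
$$\xi_i=\frac1m\sum_a\langle u_i(x_a'),\,y_a'-f^*(x_a')\rangle .$$
The summands are centered, so $\mathbb E\|\xi\|^2\le L\,\mathcal R_q(f^*)/m$. On $\mathcal E$, and given the labeled sample, Theorem 1 yields
$$(1-\eta)\,\mathbb E\|\tilde c-\bar c\|^2\le\gamma\,\widehat{\mathcal R}(\bar f)\le\gamma\,\widehat{\mathcal R}(f^*).$$
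Minkowski's inequality now gives
$$\mathbb E\big[1_{\mathcal E}\|\tilde c-c^*\|^2\big]\le(1-\eta)^{-2}\big(\sqrt\gamma+\sqrt{L/m}\big)^2\,\mathcal R_q(f^*).$$
Since $\mathcal R_q(\tilde f)-\mathcal R_q(f^*)=\|\tilde c-c^*\|^2$, dividing by $\mathbb P(\mathcal E)$ proves the first claim.

If $q_{\mathcal X}$ is known, draw the inputs with density $\ell/l$ relative to $q_{\mathcal X}$, and divide models and labels by $\sqrt{\ell(x)/l}$. This preserves differences of risks, does not increase the optimal risk, and gives $L=l$. The event $\mathcal E$ can now be checked without labels, so we redraw until it occurs. It remains to take $\eta$ small and $m$ large. ∎

**Proof of Corollary 2.** Subtracting $\sum_ic_i^0f_i$ from the labels reduces the claim to $c^0=0$. Let $F$ be the matrix of stacked models and $P_\lambda=F(\widetilde G+\lambda I)^{-1}F^\top$. The minimum in the statement equals $y^\top(I-P_\lambda)y$.

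The eigenvalues of $P_\lambda$ on $V$ form a point of the polytope $\{\mu\in[0,1]^l:\sum_i\mu_i\le r\}$, whose vertices are $0/1$ vectors. Hence $P_\lambda=\mathbb E\,\Pi'$ for a random orthogonal projection $\Pi'$ onto a subspace of $V$ of dimension at most $r$. Applying Theorem 1 to that subspace gives
$$\mathbb E\,\widehat{\mathcal R}(\tilde f)\le\frac{k+1}{k+1-r}\,\mathbb E\,y^\top(I-\Pi')y=\frac{k+1}{k+1-r}\,y^\top(I-P_\lambda)y .\qquad∎$$

**Proof of Theorem 2.** *(a)* Put $\pi_a=\|U_a\|_{\mathrm{op}}^2/\Lambda$. For $v\in\mathbb R^N$ with blocks $v_a$, and independent draws $a_1,\dots,a_s$ from $\pi$, let
$$g(v)=\frac1s\sum_{i=1}^s\frac{U_{a_i}^\top v_{a_i}}{\pi_{a_i}}.$$
Then
$$\mathbb E\,g(v)=U^\top v,\qquad\mathbb E\|g(v)-U^\top v\|^2\le\frac\Lambda s\|v\|^2. \tag{11}$$
Write $y=U\bar c+r$ with $r\perp V$. The strategy has three stages.

*Stage 1: all but $\Lambda$ directions.* Take $s=\lceil3\Lambda\ln(2l/\Lambda)\rceil\ge2\Lambda$. The matrices $X_i=U_{a_i}^\top U_{a_i}/\|U_{a_i}\|_{\mathrm{op}}^2$ satisfy $0\preceq X_i\preceq I$ and $\mathbb EX_i=I/\Lambda$. Thus $\mathbb E\,e^{-X_i}\preceq(1-(1-e^{-1})/\Lambda)\,I$. Iterating the Golden–Thompson inequality, as in Ahlswede and Winter (2002), gives
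$$\mathbb E\operatorname{tr}e^{-\sum_iX_i}\le l\,e^{-(1-e^{-1})s/\Lambda}.$$
So the expected number of eigenvalues of $\widehat G=\frac\Lambda s\sum_iX_i$ below $1/4$ is at most $l\,e^{-s/(3\Lambda)}\le\Lambda/2$. Before requesting any label, redraw until this number is at most $\Lambda$. This conditions on an event of probability at least $1/2$, so (11) gives $\mathbb E\|g(r)\|^2\le\|r\|^2$.

Let $\Theta$ invert $\widehat G$ on its eigenvalues that are at least $1/4$, and vanish on the other eigenspaces. Put $V'=U(\ker\Theta)$ and $f^{(1)}=U\Theta\,g(y)$. Since $g(y)=\widehat G\bar c+g(r)$, the vector $y-f^{(1)}$ differs from $r-U\Theta\,g(r)$ by an element of $V'$. Therefore
$$\mathbb E\operatorname{dist}(y-f^{(1)},V')^2\le\|r\|^2+16\,\mathbb E\|g(r)\|^2\le17\|r\|^2 .$$

*Stage 2: the remaining directions.* Apply Theorem 1 to $V'$ and the labels $y-f^{(1)}$, with budget $2\lfloor\Lambda\rfloor$. Adding the output to $f^{(1)}$ gives $f^{(2)}\in V$ with $\mathbb E\|y-f^{(2)}\|^2\le34\|r\|^2$.

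*Stage 3: correction.* Define $g$ from $\lceil34\Lambda/\varepsilon\rceil$ fresh draws, and return $\tilde f=f^{(2)}+U\,g(y-f^{(2)})$. By (11), $\mathbb E\tilde f=\bar f$ and $\mathbb E\|\tilde f-\bar f\|^2\le\varepsilon\|r\|^2$.

No request depends on an answer, and every stage is linear in the labels. Since $\Lambda\ge1\ge\varepsilon$, the total number of requests is at most $3\Lambda\ln(2l/\Lambda)+38\Lambda/\varepsilon$.

*(b)* Put $s=\lfloor\log_2(1+l/h)\rfloor\ge1$, and suppose first that $k<hs$. Let the sample consist of $h$ copies of $\mathbb F_2^s$, and index the output coordinates by the nonzero $w\in\mathbb F_2^s$. For each copy and each $w$, take the model that equals the $w$-th unit vector at the points $a$ of that copy with $a\cdot w=1$, and vanishes elsewhere.

These $h(2^s-1)\le l$ models are orthogonal, and each is supported on $2^{s-1}$ points. Hence $\|U_a\|_{\mathrm{op}}^2\le2^{1-s}$ and $\Lambda\le2h$. Any $k$ points include fewer than $s$ points from some copy, and some $w\ne0$ is orthogonal to all of those. The corresponding model vanishes at all $k$ points. So no set $T$ is admissible, and by Theorem 3 no finite factor is possible.

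In the remaining case we have $h\le k<h/\varepsilon$. The first construction in the proof of Theorem 4(a), with $h$ scalar models, has $\Lambda=h$. For large $N$ its optimal factor exceeds $1+\varepsilon$, because $h/k>\varepsilon$. ∎
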